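# A Direct Proof of the Sagnol–Pronzato Screening Rule for Bayesian Optimal Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sagnol and Pronzato (2023) gave a test that safely removes candidate points in Bayesian c-optimal design, for a finite candidate set and a positive definite prior precision matrix. Their proof passes through a Lasso problem with a squared penalty, its Lagrangian dual, its nonsmooth optimality conditions and a projection onto a cone. We prove the same theorem, with the same hypotheses and threshold, from one derivative of the design criterion, a completion of squares and the Cauchy–Schwarz inequality. The same lines prove the version for L-optimality. An example shows that the threshold cannot be reduced by any constant factor.

**Keywords:** Bayesian design, c-optimality, L-optimality, safe screening

## 1 Introduction

An optimal design on a large set of candidate experiments usually gives positive weight to few of them. An algorithm can therefore save much work if it recognizes, before it has converged, candidates that no optimal design uses. A screening rule is a computable inequality that certifies this.

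Such rules were obtained for D-optimality by Pronzato (2003) and Harman and Pronzato (2007), for E-optimality by Harman and Rosa (2019), and for c- and A-optimality by Pronzato and Sagnol (2021). In sparse regression, safe screening began with El Ghaoui et al. (2012). Fercoq et al. (2015) and Ndiaye et al. (2017) based it on a ball that contains the dual optimum and whose radius is set by the duality gap. Sun and Bach (2020) treated penalties that include the squared $\ell_1$-norm, with a different test whose threshold is common to all variables.

Sagnol and Pauwels (2019) connected the two subjects by showing that Bayesian c-optimal design is equivalent to least squares with a squared $\ell_1$-penalty, the *quadratic Lasso*. From this, Sagnol and Pronzato (2023), cited below as [SP], derived a rule that needs only matrix-vector products. It is their main result, Theorem 3.6. Their proof, the only earlier one we know of, rests on four ingredients:

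1. the correspondence between optimal designs and quadratic Lasso solutions ([SP], Theorem 3.1);
2. the Lagrangian dual of the quadratic Lasso, and strong duality ([SP], Section 3.2);
3. the Karush–Kuhn–Tucker conditions, computed from the subdifferential of the squared $\ell_1$-norm ([SP], Theorem 3.2);
4. the description of the dual optimum as a projection onto a polyhedral cone, and the variational inequality for this projection.

The L-optimal version ([SP], Theorem A.4) further uses a Kronecker-product reformulation, a maximization over a Frobenius ball and a scalar optimization.

**Our contribution** is a proof that uses none of these ingredients. Rather than characterize the maximizer of the nonsmooth dual function and then relate it to designs, we start from an optimal design $\mathbf w$, at which the criterion is smooth. We substitute the linear equation $\mathbf M(\mathbf w)\mathbf z=\lambda\mathbf c$ into the dual function. One inequality then shows both that $\mathbf z$ is the maximizer and that every near-maximizer is close to it.

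The rule itself is due to [SP], as is the last step, which deduces it from a distance bound. Our first step is the elementary half of the Equivalence Theorem (see Pukelsheim, 1993), which we reprove. Writing $\mathbf c$ as a weighted combination of support points and pairing it with a test vector is an idea familiar from the theorem of Elfving (1952) and its Bayesian versions (Chaloner, 1984; El-Krunz and Studden, 1991).

Section 2 fixes the notation. The complete proof is in Section 3.1, and Section 3.2 recovers the computable tests of [SP]. Section 4 gives the example, and Appendix A treats L-optimality.

## 2 Background and notation

Let $\lambda>0$, let $\mathbf c,\mathbf a_1,\dots,\mathbf a_p\in\mathbb R^m$, and let $\mathbf A$ be the matrix with columns $\mathbf a_j$. We write $\|\cdot\|$ for the Euclidean norm, and $\|\mathbf A^\top\mathbf y\|_\infty=\max_j|\mathbf a_j^\top\mathbf y|$.

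A *design* is a point $\mathbf w$ of the simplex $\mathscr P_p=\{\mathbf w\in\mathbb R^p:\mathbf w\ge\mathbf 0,\ \sum_jw_j=1\}$. Its information matrix and criterion value are

$$
\mathbf M(\mathbf w)=\lambda\mathbf I_m+\sum_{j=1}^p w_j\,\mathbf a_j\mathbf a_j^\top,
\qquad
\phi_c(\mathbf w)=\mathbf c^\top\mathbf M^{-1}(\mathbf w)\,\mathbf c .
\tag{2.1}
$$

Up to a constant factor, $\phi_c$ is the posterior variance of $\mathbf c^\top\boldsymbol\theta$ in a Gaussian linear model. The term $\lambda\mathbf I_m$ is the prior precision, and any positive definite prior precision takes this form after a change of coordinates.

The function $\phi_c$ is smooth near the compact set $\mathscr P_p$. Its minimizers over $\mathscr P_p$ are the *c-optimal designs*. The point $\mathbf a_i$ *cannot support an optimal design* if $w_i=0$ for each of them.

The rule is expressed through the function

$$
\mathscr D_\lambda(\mathbf y)=2\,\mathbf c^\top\mathbf y-\|\mathbf y\|^2-\frac{\|\mathbf A^\top\mathbf y\|_\infty^2}{\lambda},
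\qquad \mathbf y\in\mathbb R^m .
\tag{2.2}
$$

Since $2\mathbf c^\top\mathbf y-\|\mathbf y\|^2=\|\mathbf c\|^2-\|\mathbf y-\mathbf c\|^2$, this is the dual objective (3.12) of [SP]. We use only the formula, not its origin.

## 3 Screening for c-optimal design

### 3.1 The general rule

**Theorem 3.1** ([SP], Theorem 3.6). *In the setting of Section 2, let $\mathbf y\in\mathbb R^m$ and $\epsilon\ge0$ satisfy $\mathscr D_\lambda(\mathbf y)\ge\sup\mathscr D_\lambda-\epsilon$. If*

$$
\|\mathbf A^\top\mathbf y\|_\infty-|\mathbf a_i^\top\mathbf y|>\sqrt{\epsilon\,(\|\mathbf a_i\|^2+\lambda)},
\tag{3.1}
$$

*then $\mathbf a_i$ cannot support an optimal design.*

*Proof.* Take any c-optimal design $\mathbf w$, and put

$$
\mathbf z=\lambda\mathbf M^{-1}(\mathbf w)\mathbf c,\qquad s=\|\mathbf A^\top\mathbf z\|_\infty,\qquad t=\|\mathbf A^\top\mathbf y\|_\infty .
$$

Differentiating the inverse in (2.1) gives $\partial\phi_c/\partial w_j=-(\mathbf a_j^\top\mathbf z)^2/\lambda^2$ at $\mathbf w$. If $w_j>0$ and $|\mathbf a_j^\top\mathbf z|<|\mathbf a_k^\top\mathbf z|$, moving a little weight from $j$ to $k$ would decrease $\phi_c$. Hence

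$$
|\mathbf a_j^\top\mathbf z|=s\quad\text{whenever } w_j>0 .
\tag{3.2}
$$

The definition of $\mathbf z$ reads $\mathbf c=\mathbf z+\lambda^{-1}\sum_jw_j(\mathbf a_j^\top\mathbf z)\,\mathbf a_j$. Take the inner product with $\mathbf z$, using (3.2), and then with $\mathbf y$. As the weights sum to one,

$$
\mathbf c^\top\mathbf z=\|\mathbf z\|^2+\frac{s^2}{\lambda},
\qquad
\mathbf c^\top\mathbf y\le\mathbf z^\top\mathbf y+\frac{st}{\lambda}.
\tag{3.3}
$$

Substituting both relations into (2.2) gives

$$
\begin{aligned}
\epsilon\ \ge\ \mathscr D_\lambda(\mathbf z)-\mathscr D_\lambda(\mathbf y)
&\ \ge\ \|\mathbf z\|^2+\frac{s^2}{\lambda}-2\Big(\mathbf z^\top\mathbf y+\frac{st}{\lambda}\Big)+\|\mathbf y\|^2+\frac{t^2}{\lambda}\\
&\ =\ \|\mathbf y-\mathbf z\|^2+\frac{(t-s)^2}{\lambda}.
\end{aligned}
\tag{3.4}
$$

Suppose that $w_i>0$. Then $|\mathbf a_i^\top\mathbf z|=s$, so $|\mathbf a_i^\top\mathbf y|\ge s-\|\mathbf a_i\|\,\|\mathbf y-\mathbf z\|$. By the Cauchy–Schwarz inequality in $\mathbb R^2$ and (3.4),

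$$
t-|\mathbf a_i^\top\mathbf y|\ \le\ \|\mathbf a_i\|\,\|\mathbf y-\mathbf z\|+\sqrt\lambda\cdot\frac{t-s}{\sqrt\lambda}\ \le\ \sqrt{\epsilon\,(\|\mathbf a_i\|^2+\lambda)},
\tag{3.5}
$$

which contradicts (3.1). ∎

The proof never divides by $s$ or by a weight, so degenerate cases such as $\mathbf A^\top\mathbf c=\mathbf 0$ need no separate treatment.

*Remark 3.1.* The lower bound on $\mathscr D_\lambda(\mathbf z)-\mathscr D_\lambda(\mathbf y)$ in (3.4) holds for every $\mathbf y$. Thus $\mathscr D_\lambda$ has a unique maximizer $\mathbf y^*$, equal to $\lambda\mathbf M^{-1}(\mathbf w)\mathbf c$ for every optimal $\mathbf w$, and our hypothesis is exactly the hypothesis $\mathscr D_\lambda(\mathbf y)\ge\mathscr D_\lambda(\mathbf y^*)-\epsilon$ of [SP]. By (3.3), we also have $\mathscr D_\lambda(\mathbf y^*)=\mathbf c^\top\mathbf z=\lambda\phi_c(\mathbf w)$. Strong duality is therefore a by-product of the proof.

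### 3.2 Computable tests

This subsection is not needed for Theorem 3.1. It shows that the tests used in practice also follow without the four ingredients listed in the introduction.

To obtain a valid $\epsilon$, one needs an upper bound on $\mathscr D_\lambda$. Let $\mathscr L_\lambda(\mathbf x)=\|\mathbf A\mathbf x-\mathbf c\|^2+\lambda\|\mathbf x\|_1^2$ be the quadratic Lasso objective. For all $\mathbf x\in\mathbb R^p$ and $\mathbf y\in\mathbb R^m$, with $t=\|\mathbf A^\top\mathbf y\|_\infty$, expanding the squares gives

$$
\mathscr L_\lambda(\mathbf x)-\mathscr D_\lambda(\mathbf y)
=\|\mathbf c-\mathbf A\mathbf x-\mathbf y\|^2+\frac{(\lambda\|\mathbf x\|_1-t)^2}{\lambda}+2\sum_j\big(|x_j|\,t-x_j\,\mathbf a_j^\top\mathbf y\big),
\tag{3.6}
$$

and every term on the right is nonnegative. For any design $\mathbf w$ we have $\mathbf y^\top\mathbf M(\mathbf w)\mathbf y\le\lambda\|\mathbf y\|^2+t^2$, and hence

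$$
\mathscr D_\lambda(\mathbf y)\le2\,\mathbf c^\top\mathbf y-\lambda^{-1}\mathbf y^\top\mathbf M(\mathbf w)\mathbf y\le\lambda\phi_c(\mathbf w),
\tag{3.7}
$$

the last quantity being the maximum of the middle one over $\mathbf y$.

**Corollary 3.2** ([SP], Corollaries 3.7–3.9). *In the setting of Section 2, $\mathbf a_i$ cannot support an optimal design if (3.1) holds for one of the following choices.*

*(i) For some $\mathbf x\in\mathbb R^p$,*
$$\mathbf y=\mathbf c-\mathbf A\mathbf x,\qquad \epsilon=\|\mathbf A^\top\mathbf y\|_\infty^2/\lambda+\lambda\|\mathbf x\|_1^2-2\,\mathbf x^\top\mathbf A^\top\mathbf y .$$

*(ii) For some $\mathbf w\in\mathscr P_p$,*
$$\mathbf y=\lambda\mathbf M^{-1}(\mathbf w)\mathbf c,\qquad \epsilon=\|\mathbf A^\top\mathbf y\|_\infty^2/\lambda+\mathbf y^\top(\mathbf y-\mathbf c).$$

*Proof.* These values of $\epsilon$ equal $\mathscr L_\lambda(\mathbf x)-\mathscr D_\lambda(\mathbf y)$ and $\lambda\phi_c(\mathbf w)-\mathscr D_\lambda(\mathbf y)$, respectively. By (3.6) and (3.7), both are at least $\sup\mathscr D_\lambda-\mathscr D_\lambda(\mathbf y)$. ∎

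*Remark 3.2.* The test is safe for the Lasso variables too. With $\mathbf w,\mathbf z,s$ as in the proof of Theorem 3.1, set $x_j=w_j\,\mathbf a_j^\top\mathbf z/\lambda$. Then $\mathbf c-\mathbf A\mathbf x=\mathbf z$ and $\|\mathbf x\|_1=s/\lambda$, so $\mathscr L_\lambda(\mathbf x)=\mathscr D_\lambda(\mathbf z)$. For any minimizer $\mathbf x^*$ of $\mathscr L_\lambda$, every term on the right of (3.6) must therefore vanish at $(\mathbf x^*,\mathbf z)$. Thus $x_i^*\ne0$ implies $|\mathbf a_i^\top\mathbf z|=s$, which is all that (3.5) requires of $i$.

## 4 An example: the threshold is sharp

Fix $\lambda>0$, $\alpha>0$ and $\eta\in(0,1)$, and put $t=1+\lambda/\alpha^2$. With $m=p=2$, take

$$
\mathbf a_1=\begin{pmatrix}\alpha\\0\end{pmatrix},\quad
\mathbf a_2=\begin{pmatrix}-\lambda/\alpha\\1\end{pmatrix},\quad
\mathbf z=\begin{pmatrix}1/\alpha\\t\end{pmatrix},\quad
\mathbf y=\begin{pmatrix}0\\t\end{pmatrix},\quad
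\mathbf w=\begin{pmatrix}\eta\\1-\eta\end{pmatrix},
$$

and $\mathbf c=\mathbf M(\mathbf w)\mathbf z/\lambda$. Since $\mathbf a_1^\top\mathbf z=\mathbf a_2^\top\mathbf z=1$, we have $\mathscr D_\lambda(\mathbf z)=\|\mathbf z\|^2+1/\lambda=\lambda\phi_c(\mathbf w)$. By (3.7), $\mathbf w$ is optimal and $\mathbf z$ maximizes $\mathscr D_\lambda$.

Next, $\mathbf a_1^\top\mathbf y=0$, $\mathbf a_2^\top\mathbf y=t$ and $\mathbf c^\top\mathbf y=t^2+(1-\eta)t/\lambda$. The exact suboptimality of $\mathbf y$ is then

$$
\epsilon=\mathscr D_\lambda(\mathbf z)-\mathscr D_\lambda(\mathbf y)=\frac1{\alpha^2}+\frac{(t-1)^2}{\lambda}+\frac{2\eta t}{\lambda}=\frac{t}{\alpha^2}+\frac{2\eta t}{\lambda}.
$$

As $\|\mathbf a_1\|^2+\lambda=\alpha^2t$, the support point $\mathbf a_1$ satisfies

$$
\frac{\|\mathbf A^\top\mathbf y\|_\infty-|\mathbf a_1^\top\mathbf y|}{\sqrt{\epsilon\,(\|\mathbf a_1\|^2+\lambda)}}=\Big(1+\frac{2\eta\alpha^2}{\lambda}\Big)^{-1/2}\longrightarrow1\qquad(\eta\to0).
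$$

So Theorem 3.1 becomes false if the right side of (3.1) is multiplied by any constant smaller than one.

## 5 Conclusion

The quadratic Lasso led to the discovery of the screening rule, and it remains the basis of the homotopy algorithm in [SP], which we have not discussed. The validity of the rule does not depend on it. On a finite candidate set with $\lambda>0$, the rule follows from the fact that no transfer of weight between two points improves an optimal design.

## Appendix A. L-optimality

The proof uses only inner products, so it applies to matrices as it stands. At no extra cost, we allow several responses per experiment.

Let $\lambda>0$, $\mathbf K\in\mathbb R^{m\times r}$ and $\mathbf A_j\in\mathbb R^{m\times q_j}$ for $j=1,\dots,p$. Write $\langle\mathbf X,\mathbf Y\rangle=\operatorname{trace}(\mathbf X^\top\mathbf Y)$, with associated norm $\|\cdot\|_F$, and let $\|\cdot\|_2$ be the spectral norm. Define

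$$
\mathbf M(\mathbf w)=\lambda\mathbf I_m+\sum_jw_j\mathbf A_j\mathbf A_j^\top,
\qquad
\phi_L(\mathbf w)=\langle\mathbf K,\mathbf M^{-1}(\mathbf w)\mathbf K\rangle,
$$

$$
N(\mathbf Y)=\max_j\|\mathbf A_j^\top\mathbf Y\|_F,
\qquad
\mathscr D_\lambda(\mathbf Y)=2\langle\mathbf K,\mathbf Y\rangle-\|\mathbf Y\|_F^2-N(\mathbf Y)^2/\lambda .
$$

An L-optimal design minimizes $\phi_L$ over $\mathscr P_p$. Theorem A.4 of [SP] is the case $q_1=\dots=q_p=1$ of the following statement.

**Theorem A.1.** *In this setting, let $\mathbf Y\in\mathbb R^{m\times r}$ and $\epsilon\ge0$ satisfy $\mathscr D_\lambda(\mathbf Y)\ge\sup\mathscr D_\lambda-\epsilon$. If*

$$
N(\mathbf Y)-\|\mathbf A_i^\top\mathbf Y\|_F>\sqrt{\epsilon\,(\|\mathbf A_i\|_2^2+\lambda)},
$$

*then $w_i=0$ in every L-optimal design.*

*Proof.* Let $\mathbf w$ be L-optimal, and put $\mathbf Z=\lambda\mathbf M^{-1}(\mathbf w)\mathbf K$, $s=N(\mathbf Z)$ and $t=N(\mathbf Y)$. Since $\partial\phi_L/\partial w_j=-\|\mathbf A_j^\top\mathbf Z\|_F^2/\lambda^2$, the same transfer of weight shows that $\|\mathbf A_j^\top\mathbf Z\|_F=s$ whenever $w_j>0$. From $\mathbf K=\mathbf Z+\lambda^{-1}\sum_jw_j\mathbf A_j\mathbf A_j^\top\mathbf Z$ and $\langle\mathbf A_j^\top\mathbf Z,\mathbf A_j^\top\mathbf Y\rangle\le st$ we get

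$$
\langle\mathbf K,\mathbf Z\rangle=\|\mathbf Z\|_F^2+s^2/\lambda,
\qquad
\langle\mathbf K,\mathbf Y\rangle\le\langle\mathbf Z,\mathbf Y\rangle+st/\lambda .
$$

Hence $\epsilon\ge\mathscr D_\lambda(\mathbf Z)-\mathscr D_\lambda(\mathbf Y)\ge\|\mathbf Y-\mathbf Z\|_F^2+(t-s)^2/\lambda$. If $w_i>0$, then

$$
t-\|\mathbf A_i^\top\mathbf Y\|_F\le\|\mathbf A_i\|_2\,\|\mathbf Y-\mathbf Z\|_F+(t-s)\le\sqrt{\epsilon\,(\|\mathbf A_i\|_2^2+\lambda)},
$$

contrary to the hypothesis. ∎

## References

Chaloner, K. (1984). Optimal Bayesian experimental design for linear models. *Annals of Statistics*, 12(1):283–300.

El Ghaoui, L., Viallon, V. and Rabbani, T. (2012). Safe feature elimination in sparse supervised learning. *Pacific Journal of Optimization*. See also arXiv:1009.4219.

El-Krunz, S. M. and Studden, W. J. (1991). Bayesian optimal designs for linear regression models. *Annals of Statistics*, 19(4):2183–2208.

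Elfving, G. (1952). Optimum allocation in linear regression theory. *Annals of Mathematical Statistics*, 23:255–262.

Fercoq, O., Gramfort, A. and Salmon, J. (2015). Mind the duality gap: safer rules for the Lasso. *Proceedings of ICML*. arXiv:1505.03410.

Harman, R. and Pronzato, L. (2007). Improvements on removing nonoptimal support points in D-optimum design algorithms. *Statistics & Probability Letters*, 77:90–94.

Harman, R. and Rosa, S. (2019). Removal of the points that do not support an E-optimal experimental design. *Statistics & Probability Letters*, 147:83–89.

Ndiaye, E., Fercoq, O., Gramfort, A. and Salmon, J. (2017). Gap Safe screening rules for sparsity enforcing penalties. *Journal of Machine Learning Research*, 18. arXiv:1611.05780.

Pronzato, L. (2003). Removing non-optimal support points in D-optimum design algorithms. *Statistics & Probability Letters*, 63:223–228.

Pronzato, L. and Sagnol, G. (2021). Removing inessential points in c- and A-optimal design. *Journal of Statistical Planning and Inference*, 213:233–252.

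Pukelsheim, F. (1993). *Optimal Design of Experiments*. Wiley.

Sagnol, G. and Pauwels, E. (2019). An unexpected connection between Bayes A-optimal designs and the group lasso. *Statistical Papers*, 60:565–584.

[SP] Sagnol, G. and Pronzato, L. (2023). Fast screening rules for optimal design via quadratic Lasso reformulation. *Journal of Machine Learning Research*, 24(307):1–32. Statement numbers refer to arXiv:2310.08939.

Sun, Y. and Bach, F. (2020). Safe screening for the generalized conditional gradient method. arXiv:2002.09718.
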